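# No Computable Converse to Multiview Interlacing: Conversion Rates of Three Gaussian Views

Claude

*Autonomous unpublished manuscript*

## Abstract

The canonical correlations of two Gaussian views determine which other Gaussian pairs can be produced by linear processing of each view, and how many output samples each input sample yields. For more views, the eigenvalues of multiview Canonical Correlation Analysis (CCA) still interlace, but this is only a necessary condition. We ask whether some richer notion of canonical correlation makes it sufficient.

With unlimited input samples the answer is yes: a matrix-weighted version of the top eigenvalue gives a complete criterion, equivalent to a semidefinite program. Once samples are counted, no computable family of inequalities suffices. Our main theorem is that, given two three-view Gaussian distributions with rational covariances, no algorithm approximates the asymptotic conversion rate within any constant factor. This holds for linear encoders, for arbitrary nonlinear encoders, and for non-interactive simulation in total variation.

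We also treat blocks of independent Gaussian samples with four views. The best sum of correlations per component, over all block lengths, is uncomputable. So is the optimum of the Eckart–Young loss when its penalty is applied to each view separately. The hardness results are worst-case, allow unbounded dimension and block length, and use the theorem MIP\*=RE.

## 1 Introduction

Two-view CCA (Hotelling, 1936) has a complete theory. Linear encoders can only lower each canonical correlation. For Gaussian data, every list of lower correlations can be reached with linear encoders and independent noise. One list of numbers therefore describes everything that such encoders can do, which is why the many formulations of two-view CCA agree.

With three or more views the formulations separate. Kettenring (1971) compared five of them, and deep multiview learning has added others. Chapman et al. (2024) work with a Generalized Eigenvalue Problem (GEP), give an unconstrained Eckart–Young loss for it, and prove that its eigenvalues interlace under linear encoders. Their lemma raises the question of a converse. Is there a notion of multiview canonical correlation for which interlacing describes exactly what encoders can achieve?

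In section 2 we make this precise. Taking $n$ independent samples only repeats each canonical correlation $n$ times, so a spectral criterion cannot distinguish one sample from a block of samples. The appropriate quantity is thus a *rate*: the number of samples of a target distribution obtainable per sample of the source.

Section 3 contains the results, all for Gaussian sources and targets. For two views, the linear and deep rates have closed forms. For any number of views, weighted eigenvalues decide whether the rate is positive (Theorem 3.2). For three views, distinguishing rate $1$ from rate at most $\varepsilon$ is as hard as the halting problem (Theorem 3.3). Hence no computable family of multiview canonical correlations has a converse to interlacing, even if we allow nonlinear encoders, vanishing error, and a constant-factor loss of samples.

Finally, we apply the construction to Deep multiview CCA. The Eckart–Young loss penalizes the *sum* of the within-view covariances, whereas other formulations control each view separately. We show that with four views and unbounded block length, it is undecidable whether this choice changes the optimum (Theorem 3.6).

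## 2 A unified approach to multiview data processing

A *source* is a centred, jointly Gaussian family $X=(X^{(1)},\dots,X^{(I)})$ with $X^{(i)}\in\mathbb R^{D_i}$ and positive definite covariance $\Sigma_X=(\Sigma^{(ij)})$. It is *rational* if $\Sigma_X$ has rational entries. We write $X^n$ for $n$ independent copies, with covariance blocks $\Sigma^{(ij)}\otimes\mathrm{Id}_n$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

### 2.1 Background: the CCA family

**Multiview CCA (MCCA):** this is the GEP $Au=\lambda Bu$, where $B$ holds the diagonal blocks of $\Sigma_X$ and $A=\Sigma_X-B$.

**Objectives:** for representations $Z^{(i)}\in\mathbb R^k$, put
$$
C=\sum_{i\ne j}\operatorname{Cov}(Z^{(i)},Z^{(j)}),\qquad V^{(i)}=\operatorname{Var}(Z^{(i)}),\qquad V=\sum_iV^{(i)} .
$$
The loss of Chapman et al. (2024), and its variant with a separate penalty for each view, are
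$$
\mathcal L_{\rm EY}=-2\operatorname{tr}C+\|V\|_F^2,\qquad
\mathcal L_{\rm sep}=-2\operatorname{tr}C+I\sum_i\|V^{(i)}\|_F^2 .
$$
They differ by $\sum_{i<j}\|V^{(i)}-V^{(j)}\|_F^2$, which vanishes at the optimum of linear two-view CCA. The classical SUMCOR formulation maximizes $\operatorname{tr}C$ subject to $V^{(i)}=\mathrm{Id}$ for all $i$. Under that constraint, $\operatorname{tr}C/(I(I-1))$ is the score TMCC by which Chapman et al. evaluate deep multiview methods.

**Nonlinear functions:** we use the following fact of Lancaster (1957). Take a jointly Gaussian pair with canonical correlations $\rho_1\ge\rho_2\ge\cdots$, and consider conditional expectation between the two spaces of centred square-integrable functions. Its singular functions are the Hermite polynomials in the canonical variates. The linear ones have singular values $\rho_k$, and all others have singular values at most $\rho_1^2$.

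### 2.2 Conversion rates

Let $Y$ be a second source, the *target*, with $Y^{(i)}\in\mathbb R^{K_i}$. An *$(n,m)$-encoding* is a family of square-integrable vectors
$$
Z^{(i)}=f^{(i)}\big((X^n)^{(i)},\omega_i\big)\in\mathbb R^{K_i}\otimes\mathbb R^m .
$$
The private seeds $\omega_i$ are independent of each other and of $X^n$. The encoding is *linear* if each $Z^{(i)}$ is a linear function of its view plus private centred Gaussian noise. Its *error* is
$$
\frac1m\big\|\operatorname{Var}(Z)-\Sigma_Y\otimes\mathrm{Id}_m\big\|_1 .
$$

**Definition 2.1 (Rates).** With the convention $\sup\emptyset=0$:

- $R_{\rm lin}(X\to Y)$ is the supremum of $m/n$ over linear encodings with error zero.
- $R_{\rm deep}(X\to Y)$ is the supremum of those $R\ge0$ for which there are encodings with $m/n\ge R$ and arbitrarily small error.
- $R_{\rm TV}(X\to Y)$ is defined like $R_{\rm deep}$, with the error replaced by the total variation distance between the laws of $Z$ and $Y^m$.

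The first rate asks linear maps to produce the exact target law. The second asks arbitrary maps to match only second moments, approximately. The third is the rate of non-interactive simulation. Appendix A.1 checks that
$$
R_{\rm lin}\le R_{\rm TV}\le R_{\rm deep}. \tag{1}
$$

## 3 Converses and their limits

### 3.1 Two views

Let $\nu_X(t)$ be the number of canonical correlations of $X$ that are at least $t$.

**Proposition 3.1 (Two-view rates).** *For $I=2$,*
$$
R_{\rm lin}(X\to Y)=\inf_{t>0}\frac{\nu_X(t)}{\nu_Y(t)},\qquad
R_{\rm deep}(X\to Y)=\inf_{t>\rho_1(X)^2}\frac{\nu_X(t)}{\nu_Y(t)} .
$$
*The infima range over $t$ with $\nu_Y(t)>0$, and $\inf\emptyset=\infty$.*

In particular, $R_{\rm lin}\ge1$ exactly when the canonical correlations interlace. This is a consequence of classical facts, and we record the proof in Appendix A.2.

### 3.2 Any number of views with unlimited data

A *probe* is a symmetric block matrix $W$ with blocks $W^{(ij)}\in\mathbb R^{k_i\times k_j}$ and zero diagonal blocks. It defines a weighted MCCA problem with
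$$
A_W^{(ij)}=\Sigma^{(ij)}\otimes W^{(ij)},\qquad B_W^{(ii)}=\Sigma^{(ii)}\otimes\mathrm{Id}_{k_i}.
$$
The top eigenvalue of this GEP is
$$
\mu_W(X)=\max\frac{\sum_{i\ne j}\mathbb E\,[Z^{(i)\top}W^{(ij)}Z^{(j)}]}{\sum_i\mathbb E\|Z^{(i)}\|^2}\ \ge0, \tag{2}
$$
where the $Z^{(i)}\in\mathbb R^{k_i}$ are linear functions of the $X^{(i)}$, not all zero. Ordinary MCCA is the case $k_i=1$, $W^{(ij)}=1$.

Let $\mathcal K(X)$ be the cone of finite sums $\sum_rU_r^\top\Sigma_XU_r+\Xi$. Here each $U_r$ is block diagonal with blocks of size $D_i\times K_i$, and $\Xi\succeq0$ is block diagonal.

**Theorem 3.2 (Converse with unlimited data).** *For Gaussian sources $X,Y$ with $I$ views, the following are equivalent.*

1. *There are encodings of $X$ into $Y$ with arbitrarily small error.*
2. *$\Sigma_Y\in\mathcal K(X)$. This is a semidefinite feasibility problem.*
3. *$R_{\rm lin}(X\to Y)\ge1/\sum_iD_iK_i$.*
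4. *$\mu_W(Y)\le\mu_W(X)$ for every probe $W$.*

The proof is in Appendix A.3. Thus nonlinear encoders never make a new Gaussian target reachable, and for rational sources it is decidable whether the rates are positive.

### 3.3 Three views

Proposition 3.1 and Theorem 3.2 suggest that the full spectra of the weighted problems should determine the rate. Our main theorem rules out this criterion and every other computable one.

**Theorem 3.3 (Three-view rates are uncomputable).** *There is an algorithm that takes a Turing machine $\mathsf M$ and a rational $\varepsilon\in(0,1)$, and returns rational three-view Gaussian sources $X,Y$ with the following properties.*

1. *If $\mathsf M$ halts, then $R_{\rm lin}=R_{\rm TV}=R_{\rm deep}=1$. For some $n$, one linear map, applied to each view without noise, converts $X^n$ exactly into $Y^n$.*
2. *If $\mathsf M$ does not halt, then $R_{\rm lin}\le R_{\rm TV}\le R_{\rm deep}\le\varepsilon$.*

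*Consequently, no algorithm approximates any of the three rates on all such inputs within a fixed multiplicative factor, or within a fixed additive error below $1/2$.*

*Proof sketch: see Appendices B and C for full details.* We give $X$ and $Y$ the same top MCCA eigenvalue, with high multiplicity. Near-equality in interlacing forces any successful encoders to be nearly linear and nearly tied across views. What remains is to map three quadratic forms simultaneously to three others.

We show that three forms can express any finite list of quadratic matrix equations that includes a normalization. The equations we choose describe the measurements of a two-player entangled game, and an encoding of rate $R$ yields strategies with winning probability approaching $R$. The theorem MIP\*=RE (Ji et al., 2020) completes the reduction. ∎

Call a real function $\phi$ of rational three-view sources a *monotone* if $\phi(Y)\le\phi(X)$ whenever some linear $(n,n)$-encoding of $X$ into $Y$ has error zero. For example, the positive part of the $k$th eigenvalue of any weighted MCCA problem is a monotone (take it to be zero if there is no $k$th eigenvalue).

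**Corollary 3.4 (No computable converse).** *Let $\phi_1,\phi_2,\dots$ be monotones that a single algorithm evaluates to any requested accuracy. For every $\varepsilon>0$ there are rational three-view Gaussian sources with*
$$
\phi_l(Y)\le\phi_l(X)\ \text{ for all } l,\qquad R_{\rm deep}(X\to Y)\le\varepsilon .
$$

*Proof.* Suppose this fails for some $\varepsilon$, which we may take rational and below $1$. In Theorem 3.3, the machine then runs forever exactly when $\phi_l(Y)>\phi_l(X)$ for some $l$. A search over $l$ and over accuracies detects any such strict inequality. Running this search alongside $\mathsf M$ would decide the halting problem. ∎

The block length in part 1 of Theorem 3.3 also has no computable bound. Indeed, for each fixed $n$, the existence of an exact linear encoding is decidable by quantifier elimination over the reals.

### 3.4 Application to Deep multiview CCA

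Suppose the data consist of $n$ independent samples of $X$, such as patches or time steps, and we learn $Kn$ components per view. Define the optimal values per component,
$$
\mathrm{sc}_K(X)=\sup_n\ \sup_{V^{(i)}=\mathrm{Id}}\frac{\operatorname{tr}C}{I(I-1)Kn},\qquad
\mathrm{sep}_K(X)=\inf_n\ \inf\frac{\mathcal L_{\rm sep}}{Kn},
$$
where the inner optimizations are over encoders as in section 2.2. For one component per sample, long blocks make SUMCOR a convex problem.

**Proposition 3.5 (One component per sample).** *Take $\mathcal K(X)$ with all $K_i=1$. Then $\mathrm{sc}_1(X)$ is the maximum of $\sum_{i\ne j}S_{ij}/(I(I-1))$ over $S\in\mathcal K(X)$ with unit diagonal. It is attained by a linear encoding.*

For general $K$ there is no such formula. Let $Y_*$ consist of four standard normal variables with all pairwise correlations equal to $1/30$.

**Theorem 3.6 (Four-view objectives are uncomputable).** *There is an algorithm that takes a Turing machine $\mathsf M$ and returns a rational four-view Gaussian source $X$ and an integer $K$ with the following properties. For every $n$, the minimum of $\mathcal L_{\rm EY}/(Kn)$ is $-1/100$. Moreover:*

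1. *If $\mathsf M$ halts, then $\mathrm{sc}_K(X)=1/30$, $\mathrm{sep}_K(X)=-1/100$ and $R_{\rm lin}(X\to Y_*)\ge K$. Each is achieved by tied linear encoders.*
2. *If $\mathsf M$ does not halt, then $\mathrm{sc}_K(X)<1/30$, $\mathrm{sep}_K(X)>-1/100$ and $R_{\rm deep}(X\to Y_*)<K$.*

*Consequently, no algorithm computes any of these quantities to a requested accuracy on all such inputs, whether the encoders are linear or arbitrary.*

The proofs are in Appendices A.4 and C.3. Unlike the gap in Theorem 3.3, the gaps in Theorem 3.6 depend on the instance.

## 4 Related Work

**Multiview CCA:** the closest result is the MCCA interlacing lemma of Chapman et al. (2024, Appendix C), including its equality case. Our Lemma C.1 is a stable, nonlinear version of that equality case for a special family of sources. Rupnik et al. (2013) show that SUMCOR is NP-hard and study a semidefinite relaxation. Guo and Zhang (2022) show that nonlinear transformations do not improve the extreme eigenvalues of Gaussian correlation matrices. For a single symmetric matrix, the converse to interlacing is due to Fan and Pall (1957). Karakasis and Saad (2026) survey the links between CCA and information theory.

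**Non-interactive simulation:** this subject goes back to Witsenhausen (1975). Kamath and Anantharam (2016) and Beigi and Gohari (2018) give necessary conditions, including conditions for several parties. The family $\mu_W$ is a matrix-weighted relative of the latter's maximal correlation ribbon. The semidefinite program in Theorem 3.2 is of the kind used for completely positive maps by Helton et al. (2013). With unlimited source samples, the approximate two-party problem on finite alphabets is decidable (Ghazi et al., 2016; De et al., 2018). Theorem 3.3 concerns the rate, which those results do not address.

**Undecidability:** Li (2023) and Kühne and Yashfe (2022) prove undecidability of exact questions about network coding and conditional independence. We know of no earlier inapproximability result of the present kind for memoryless Gaussian sources with a fixed number of terminals. Our source of hardness is MIP\*=RE. The idea of turning families of orthogonal subspaces into game strategies comes from work on projective packings (Mančinska et al., 2016), and Lemma B.2 adapts it to approximate solutions. The new steps are the reduction to three quadratic forms and their realization as Gaussian views on which nonlinear encoders give no advantage.

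## 5 Conclusion

For Gaussian data, weighted MCCA eigenvalues determine which targets can be reached. From three views onward, no computable family of inequalities determines the rate at which they can be reached. The results also show what is gained by pooling the within-view covariances in $\mathcal L_{\rm EY}$. Its linear optimum is an eigenvalue problem at every block length, while the per-view versions have uncomputable limits.

Our instances are deliberately degenerate and say nothing about typical data. Three questions remain open here: whether $\mathrm{sc}_K$ is computable for three views, whether $R_{\rm TV}$ is computable for two, and whether Theorem 3.3 has an analogue in total variation for finite alphabets.

## A Cases with a converse

We first fix notation for all three appendices. Approximate solutions come in sequences along which $n$ and $m$ vary and the instance is fixed. We write $F\approx F'$ if $\|F-F'\|_1=o(m)$.

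This relation passes to blocks, and it survives multiplication by matrices of bounded operator norm. It also implies that the traces agree up to $o(m)$. Since $\|FG\|_1\le\|F\|_F\|G\|_F$, for any fixed matrix $H$ we have
$$
\|U\|_F^2=O(m),\quad\|U-\tilde U\|_F^2=o(m)
\quad\Longrightarrow\quad
U^\top(H\otimes\mathrm{Id})U\approx\tilde U^\top(H\otimes\mathrm{Id})\tilde U. \tag{3}
$$
When only covariances matter, we centre all representations.

### A.1 Comparison of the rates

A linear encoding with error zero has exactly the target law. This gives the first inequality in (1).

For the second, couple $Z$ and $Y^m$ so that they differ with probability at most $\delta$, where $0<\delta\to0$. Let each encoder clip its coordinates to $[-b,b]$ with $b=\delta^{-1/4}$, and call the result $\tilde Z$. Each pair of corresponding coordinates satisfies
$$
\mathbb E(\tilde z-y)^2\le8b^2\delta+2\,\mathbb E[y^2;|y|>b],
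$$
and this tends to zero uniformly. Hence $\mathbb E\|\tilde Z-Y^m\|^2=o(m)$. The bound $\|\operatorname{Cov}(P,Q)\|_1^2\le\mathbb E\|P\|^2\,\mathbb E\|Q\|^2$ now gives $\operatorname{Var}(\tilde Z)\approx\Sigma_Y\otimes\mathrm{Id}$. ∎

### A.2 Proof of Proposition 3.1

**Achievability.** Suppose $m\nu_Y(t)\le n\nu_X(t)$ for all $t>0$. Match each positively correlated canonical pair of $Y^m$ with a distinct pair of $X^n$ whose correlation is at least as large. Lower that correlation with private noise, and fill the remaining coordinates with noise.

Nonlinear encoders can also multiply the top canonical variates of two distinct samples. This gives $\binom n2$ further unit-variance pairs with correlation $\rho_1(X)^2$, uncorrelated with each other and with all linear functions. For fixed $m/n$ and large $n$, they supply every target correlation that is at most $\rho_1(X)^2$.

**Converse.** Fix $t$ in the range of the infimum. Choose $t'\in[0,t)$ so that $X$ has no canonical correlation in $(t',t)$. In the deep case, also require $t'\ge\rho_1(X)^2$.

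Apply the top $\nu_Y(t)$ canonical directions of $Y$ to the encoded vectors. This gives $Z^{(1)},Z^{(2)}\in\mathbb R^{m\nu_Y(t)}$. Consider the quadratic form
$$
a\mapsto\operatorname{Cov}(a^\top Z^{(1)},a^\top Z^{(2)})-\tfrac{t'}2\big(\operatorname{Var}a^\top Z^{(1)}+\operatorname{Var}a^\top Z^{(2)}\big).
$$
Its matrix is within trace norm $o(m)$ of a matrix that is at least $(t-t')\mathrm{Id}$. It therefore has only $o(m)$ non-positive eigenvalues.

By Lancaster's fact, the form is non-positive whenever $a^\top Z^{(1)}$ is uncorrelated with the top $n\nu_X(t)$ canonical variates of the first view. These $a$ form a subspace of codimension at most $n\nu_X(t)$. Hence $m\nu_Y(t)-n\nu_X(t)\le o(m)$. ∎

### A.3 Proof of Theorem 3.2

Let $d=\sum_iD_iK_i$, and list the free entries of $U_r$ as a vector $u_r\in\mathbb R^d$. Then $\sum_rU_r^\top\Sigma_XU_r+\Xi$ is a linear function of $\Gamma=\sum_ru_ru_r^\top\succeq0$ and $\Xi$. So membership in $\mathcal K(X)$ is a semidefinite feasibility problem, and $d$ terms always suffice. The trace of the sum bounds $\operatorname{tr}\Gamma+\operatorname{tr}\Xi$ up to a constant, so $\mathcal K(X)$ is closed.

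**1 ⇒ 2.** We first show that every $(n,1)$-encoding has covariance in $\mathcal K(X)$. Let $F$ be a polynomial encoding without seeds, and let $G,G'$ be independent copies of $X^n$. The Gaussian covariance identity (Houdré and Pérez-Abreu, 1995), which can be checked on Hermite polynomials, reads
$$
\operatorname{Var}F(G)=\int_0^1\mathbb E\big[J_t^\top(\Sigma_X\otimes\mathrm{Id}_n)J_t\big]\,dt,
\qquad
J_t=\mathbb E\big[\nabla F(\sqrt t\,G+\sqrt{1-t}\,G')\mid G\big].
$$
Each output view depends only on its own input view. The rows of $J_t$ belonging to sample $r$ therefore form a block diagonal matrix $U_r$. The matrix inside the expectation equals $\sum_rU_r^\top\Sigma_XU_r$, so $\operatorname{Var}F(G)\in\mathcal K(X)$.

Polynomials are dense in $L^2$, so the claim extends to all encoders without seeds. Seeds add the expected conditional covariance given $X^n$, which is block diagonal and positive semidefinite.

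In an $(n,m)$-encoding with error $e$, the trace norms of the $m$ diagonal error blocks sum to at most $me$. One of the $m$ outputs thus has covariance within $e$ of $\Sigma_Y$. Closedness gives $\Sigma_Y\in\mathcal K(X)$.

**2 ⇒ 3 ⇒ 1.** Take $Z=\sum_{r\le d}U_r^\top X_r+\xi$, with independent samples $X_r$ and noise $\xi\sim N(0,\Xi)$. This is a linear $(d,1)$-encoding with error zero. The second implication is immediate.

**2 ⇒ 4.** Represent $Y$ as in the previous step. For linear functions of its views, the numerator and denominator in (2) are sums over the independent pieces. Each sample contributes a ratio of at most $\mu_W(X)$. The noise contributes only to the denominator, and $\mu_W(X)\ge0$.

**4 ⇒ 2.** Suppose $\Sigma_Y\notin\mathcal K(X)$. Some symmetric $\Lambda$ has non-negative inner product with all of $\mathcal K(X)$ and negative inner product with $\Sigma_Y$. The terms $\Xi$ force $\Lambda^{(ii)}\succeq0$. After adding a small multiple of the identity, we may assume $\Lambda^{(ii)}\succ0$. For $i\ne j$, set
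$$
W^{(ij)}=-(\Lambda^{(ii)})^{-1/2}\Lambda^{(ij)}(\Lambda^{(jj)})^{-1/2}.
$$
Then $\langle\Lambda,\operatorname{Var}Z\rangle$ is the denominator minus the numerator of (2), evaluated at the vectors $(\Lambda^{(ii)})^{1/2}Z^{(i)}$. Hence $\mu_W(X)\le1<\mu_W(Y)$. ∎

### A.4 Proof of Proposition 3.5

By A.3, each component of a feasible representation has its $I\times I$ covariance matrix in $\mathcal K(X)$, with unit diagonal. This proves the upper bound.

For attainment we use a construction of Tsirelson (1987). Write
$$
S_{ij}=\sum_{r\le d}u_r^{(i)\top}\Sigma^{(ij)}u_r^{(j)}+\delta_{ij}\xi_i,\qquad\xi_i\ge0.
$$
Take real symmetric matrices $\gamma_1,\dots,\gamma_d$ of size $n=2^d$ with $\gamma_r\gamma_s+\gamma_s\gamma_r=2\delta_{rs}\mathrm{Id}$. Encode view $i$ with the weight matrix $\sum_ru_r^{(i)}\otimes\gamma_r$, and add noise of covariance $\xi_i\mathrm{Id}$.

Within each view the cross terms cancel, so $V^{(i)}=\mathrm{Id}_n$. Since $\operatorname{tr}\gamma_r\gamma_s=n\delta_{rs}$, we also have $\operatorname{tr}\operatorname{Cov}(Z^{(i)},Z^{(j)})=nS_{ij}$. ∎

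## B From games to three quadratic forms

This appendix is purely matrix-theoretic. We write a game as a list of quadratic equations (B.2), make the equations symmetric (B.3), and reduce their number to three (B.4).

### B.1 Formal definitions

A *system* is a finite list of pairs $(H_a,H_a')$ of rational matrices, of sizes $p\times p$ and $p'\times p'$. We require $H_0$ and $H_0'$ to be symmetric and at least $\mathrm{Id}$. The equations of the system, in an unknown $U\in\mathbb R^{pn\times p'm}$, are
$$
U^\top(H_a\otimes\mathrm{Id}_n)U=H_a'\otimes\mathrm{Id}_m\qquad\text{for all }a .
$$
The system is *solvable* if it has a solution with $m=n$ for some $n$. It *admits rate $R$* if the equations hold with $\approx$ along a sequence with $m/n\ge R$. Along such a sequence, equation $0$ gives $\|U\|_F^2=O(m)$, so (3) applies.

A *game* consists of disjoint finite question sets for two players, with union $\mathcal Q$, a finite answer set, a rational distribution on question pairs, and a rule that accepts or rejects answers. Its value $\mathrm{val}^*$ is the supremum of the acceptance probability over finite-dimensional shared quantum states and local measurements.

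Two question–answer pairs $(x,a)$ and $(y,b)$ *conflict* in either of two cases:

- $x=y$ and $a\ne b$;
- $x$ and $y$ are asked together with positive probability, and the answers $a,b$ are rejected.

A *perfect solution* is a family of real symmetric projections $P_{xa}$ on some $\mathbb R^n$ such that $\sum_aP_{xa}=\mathrm{Id}$ for every $x$, and $P_vP_w=0$ whenever $v$ and $w$ conflict.

**Theorem B.1 (Ji et al., 2020; Yuen, 2016).** *There is an algorithm that takes a Turing machine $\mathsf M$ and a rational $\varepsilon>0$, and returns a game. If $\mathsf M$ halts, the game has a perfect solution. Otherwise $\mathrm{val}^*\le\varepsilon$.*

This form follows from the cited statements as follows. Ji et al. treat $\varepsilon=1/2$. In the halting case they give a finite-dimensional projective strategy of value one that is *consistent*: its state $\psi$ satisfies $(P\otimes\mathrm{Id})\psi=(\mathrm{Id}\otimes P)\psi$ for each measurement operator $P$. The support of the reduced state is therefore invariant under these operators, and conflicting operators have product zero on it. Restricting to that support, and writing complex matrices as real matrices of twice the size, gives a perfect solution.

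Yuen shows that if $\mathrm{val}^*\le1/2$, then the $r$-fold parallel repetition has value $O(\ell\,r^{-1/4}\log r)$. Here $\ell$ is the answer length and the constant is universal. Tensor products of perfect solutions are perfect solutions of the repeated game. This gives every $\varepsilon$.

### B.2 A game as a system

Introduce unknown blocks $T_0$ and $T_{xa}$ in $\mathbb R^{n\times m}$, and stack them into a matrix $T$. With $c_0=1+|\mathcal Q|$, impose
$$
\begin{gathered}
T^\top T=c_0\,\mathrm{Id},\qquad T_0^\top T_0=\mathrm{Id},\qquad T_v^\top T_w=0\quad\text{for conflicting }v,w,\\
\Big(T_0-\sum_aT_{xa}\Big)^{\!\top}\Big(T_0-\sum_aT_{xa}\Big)=0\quad\text{for all }x .
\end{gathered}\tag{4}
$$
Since $T_v^\top T_w=T^\top(e_ve_w^\top\otimes\mathrm{Id})T$, this is a system with $p'=1$ and $(H_0,H_0')=(\mathrm{Id},c_0)$.

**Lemma B.2 (Rate bounds value).** *If the game has a perfect solution, then (4) is solvable. If (4) admits rate $R$, then $\mathrm{val}^*\ge R$.*

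*Proof.* For the first claim, take $T_0=\mathrm{Id}$ and $T_{xa}=P_{xa}$. The second takes three steps.

**Projections.** Choose $\tau\to0$ slowly enough that $\|T_v^\top T_w\|_1=o(\tau^2m)$ for all conflicting $v,w$. Let $P_v$ project onto the left singular vectors of $T_v$ with singular value at least $\tau$. Then $P_v=T_vL_v=L_v^\top T_v^\top$ for some $L_v$ with $\|L_v\|\le1/\tau$. Also $\|T_v-P_vT_v\|_1\le\tau m$. For conflicting $v,w$ we therefore have
$$
P_vT_v\approx T_v,\qquad P_vT_w\approx0,\qquad P_vP_w\approx0 .
$$
Put $S_x=\sum_aP_{xa}$, which is positive semidefinite and has bounded operator norm. It follows that $S_x^2\approx S_x$ and $S_xT_{xa}\approx T_{xa}$.

The last equation in (4) gives $\|T_0-\sum_aT_{xa}\|_F^2=o(m)$. This matrix has $m$ columns, so its trace norm is also $o(m)$. Hence $S_xT_0\approx T_0$.

**A common subspace.** Let $\Pi$ project onto the left singular vectors of $T_0$ with singular value at least $1/2$. Since $T_0^\top T_0\approx\mathrm{Id}_m$, we have $\operatorname{tr}\Pi=m-o(m)$. Also $\Pi=T_0L$ with $\|L\|\le2$, so $S_x\Pi\approx\Pi$. Consequently
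$$
S_x\approx\Pi+(\mathrm{Id}-\Pi)S_x(\mathrm{Id}-\Pi).
$$
The last term is positive semidefinite. For all $x,y$ we conclude that
$$
\operatorname{tr}(S_xS_y)\ge\operatorname{tr}(\Pi S_y)-o(m)=m-o(m). \tag{5}
$$

**Measurements.** Define $J_x=\max(S_x,1)^{-1/2}$ by functional calculus. For $s\ge1$ we have $|s^{-1/2}-1|\le s^2-s$, so $J_x\approx\mathrm{Id}$. The matrices $E_{xa}=J_xP_{xa}J_x$ thus satisfy
$$
E_{xa}\succeq0,\qquad\sum_aE_{xa}\preceq\mathrm{Id},\qquad E_{xa}\approx P_{xa}.
$$
Complete each family to a measurement by assigning the remainder to an arbitrary answer.

Let the players share the maximally entangled state on $\mathbb R^n\otimes\mathbb R^n$. On questions $(x,y)$, they answer $(a,b)$ with probability at least $\operatorname{tr}(E_{xa}E_{yb})/n$. Rejected answers conflict, so they contribute only $o(m)$ to $\operatorname{tr}(S_xS_y)$. By (5), each question pair of positive probability is won with probability at least
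$$
\frac{\operatorname{tr}(S_xS_y)-o(m)}n\ge(1-o(1))\frac mn .
$$
Hence $\mathrm{val}^*\ge R$. ∎

### B.3 Symmetric equations

We say that a system $\mathcal S'$ *represents* a system $\mathcal S$ if two conditions hold. First, if $\mathcal S$ is solvable then so is $\mathcal S'$. Second, every rate admitted by $\mathcal S'$ is admitted by $\mathcal S$.

**Lemma B.3 (Symmetrization).** *The system (4) is represented by a computable system of symmetric matrices whose pair $0$ is $(\mathrm{Id},c_0\mathrm{Id})$.*

*Proof.* Let $(H_a,c_a)$, for $a\ge0$, be the pairs of (4). Let $e_{kl}$ be the $2\times2$ matrix units. Take the pairs
$$
(\mathrm{Id},\,c_0\mathrm{Id}_2),\qquad
(e_{kk}\otimes\mathrm{Id},\,c_0e_{kk}),\qquad
\big(e_{12}\otimes H_a+e_{21}\otimes H_a^\top,\ c_a(e_{12}+e_{21})\big),
$$
for $k=1,2$ and all $a\ge0$. If $T$ solves (4), then $\mathrm{Id}_2\otimes T$ solves the new system.

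Conversely, let $U=(U_{kl})$ be an approximate solution. Block $(2,2)$ of the equation for $e_{11}$ gives $\|U_{12}\|_F^2=o(m)$. Likewise $\|U_{21}\|_F^2=o(m)$. By (3), we may set both blocks to zero. The equations then give
$$
U_{kk}^\top U_{kk}\approx c_0\mathrm{Id},\qquad U_{11}^\top(H_a\otimes\mathrm{Id})U_{22}\approx c_a\mathrm{Id}.
$$
Taking traces with $a=0$ shows that $\|U_{11}-U_{22}\|_F^2=o(m)$. So $T=U_{11}$ approximately solves (4). ∎

### B.4 Three equations suffice

The idea is to arrange that many linear combinations of three forms are positive semidefinite, each with a different kernel. The combinations correspond to tangent lines of a parabola. Any solution must respect every kernel, and each kernel can carry one equation.

**Lemma B.4 (Three forms).** *Every symmetric system with pair $0$ equal to $(\mathrm{Id},c_0\mathrm{Id})$ is represented by a computable system of three symmetric pairs $(G_j,G_j')$, $j=0,1,2$.*

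*Proof.* Rescale the pairs $(H_a,H_a')$, for $a=1,\dots,q$, so that $\|H_a\|\le1/4$. Define $q\times q$ block matrices by
$$
\begin{aligned}
(G_0)_{ab}&=(1+\delta_{ab})H_0,\\
(G_1)_{ab}&=\tfrac{a+b}2(1+\delta_{ab})H_0+\delta_{ab}H_a,\\
(G_2)_{ab}&=ab\,(1+\delta_{ab})H_0+2a\,\delta_{ab}H_a .
\end{aligned}
$$
Define $G_j'$ from the $H_a'$ by the same formulas. Then $G_0,G_0'\succeq\mathrm{Id}$. If $T$ solves the original system, then $\mathrm{Id}_q\otimes T$ solves the new one.

For the converse, fix $c\in\{1,\dots,q\}$. Put $F_c=G_2-2cG_1+c^2G_0$, and define $F_c'$ likewise. The blocks of $F_c$ are
$$
(F_c)_{ab}=(a-c)(b-c)(1+\delta_{ab})H_0+2(a-c)\delta_{ab}H_a .
$$
The same formula shows that $(F_c')_{cc}=0$. Since $H_0=\mathrm{Id}$, every block vector $x=(x_a)$ satisfies
$$
x^\top F_cx\ \ge\ \Big\|\sum_a(a-c)x_a\Big\|^2+\sum_a\Big((a-c)^2-\tfrac12|a-c|\Big)\|x_a\|^2\ \ge\ \tfrac12\sum_{a\ne c}\|x_a\|^2 .
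$$

Let $U=(U_{ab})$ be an approximate solution of the new system. Then $U^\top(F_c\otimes\mathrm{Id})U\approx F_c'\otimes\mathrm{Id}$. The trace of block $(c,c)$ gives
$$
\sum_{a\ne c}\|U_{ac}\|_F^2=o(m).
$$
This holds for every $c$. By (3), we may therefore take $U$ to be block diagonal.

The equation for $G_0$ now gives $U_{aa}^\top U_{bb}\approx c_0\mathrm{Id}$ for all $a,b$. Hence $\|U_{aa}-U_{bb}\|_F^2=o(m)$, and we may take $U=\mathrm{Id}_q\otimes T$ with $T^\top T\approx c_0\mathrm{Id}$. Finally, block $(a,a)$ of the equation for $G_1-aG_0$ reads
$$
T^\top(H_a\otimes\mathrm{Id})T\approx H_a'\otimes\mathrm{Id}.
$$
So $T$ approximately solves the original system. ∎

Combining Lemmas B.2–B.4 gives the following.

**Corollary B.5.** *From a game one can compute a symmetric system $(G_j,G_j')_{j=0,1,2}$ that is solvable if the game has a perfect solution, and that admits no rate above $\mathrm{val}^*$.*

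## C From quadratic forms to Gaussian views

We first construct sources whose within-view covariances are prescribed and whose top MCCA eigenspace consists of tied weights (C.1). We then prove the two hardness theorems (C.2 and C.3).

### C.1 Sources that force tied linear encoders

Let $I\in\{3,4\}$ and $\lambda=1/10$. Take symmetric matrices $G\succeq\mathrm{Id}$ and $M_1,\dots,M_I$ with $\sum_iM_i=0$ and $\|M_i\|\le1/10$. Define
$$
\Sigma^{(ii)}=G+M_i,\qquad
\Sigma^{(ij)}=\lambda\Big(\frac G{I-1}+\frac{M_i+M_j}{I-2}\Big)\quad(i\ne j). \tag{6}
$$
All blocks are symmetric, and direct calculation gives
$$
\sum_{j\ne i}\Sigma^{(ij)}=\lambda\Sigma^{(ii)},\qquad
\Sigma^{(ii)}\succeq0.9\,G,\qquad
0.2\,\lambda G\preceq\Sigma^{(ij)}\preceq0.7\,\lambda G. \tag{7}
$$
Every canonical correlation between two views is therefore at most $\lambda$. After whitening each view, the full matrix is within $3\lambda<1$ of the identity in operator norm. So (6) defines a source.

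For representations $Z^{(i)}\in\mathbb R^k$, define the *deficit*
$$
\Delta(Z)=\lambda\operatorname{tr}V-\operatorname{tr}C.
$$
By (7), every source of the form (6) has deficit zero.

**Lemma C.1 (Stable equality in interlacing).** *Let $X$ have the form (6), and let $Z^{(i)}\in\mathbb R^k$ be arbitrary encodings of the views of $X^n$. Then $\Delta(Z)\ge0$. Suppose that along a sequence, $\Delta(Z)=o(m)$ and $\operatorname{tr}V=O(m)$. Then there are matrices $U$ such that*
$$
V^{(i)}\approx U^\top(\Sigma^{(ii)}\otimes\mathrm{Id}_n)U\qquad\text{for every }i .
$$

*Proof.* By linear regression, write
$$
Z^{(i)}=U^{(i)\top}(X^n)^{(i)}+N^{(i)},
$$
where $N^{(i)}$ is centred and uncorrelated with view $i$. The conditional mean of any other view, given view $i$ and $\omega_i$, is linear in view $i$. Hence $N^{(i)}$ is uncorrelated with all of $X^n$. The deficit thus splits into a linear part and a residual part.

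By the first identity in (7), the linear part equals
$$
\sum_{i<j}\operatorname{tr}\Big[(U^{(i)}-U^{(j)})^\top(\Sigma^{(ij)}\otimes\mathrm{Id})(U^{(i)}-U^{(j)})\Big].
$$

For the residual part, put $r_i^2=\mathbb E\|N^{(i)}\|^2$. Averaging over the seeds preserves covariances between different views and does not increase $r_i$. Lancaster's fact, applied to each coordinate, then gives $|\mathbb E\langle N^{(i)},N^{(j)}\rangle|\le\lambda^2r_ir_j$ for $i\ne j$. Altogether,
$$
\Delta(Z)\ \ge\ \frac\lambda5\sum_{i<j}\|U^{(i)}-U^{(j)}\|_F^2+(\lambda-3\lambda^2)\sum_ir_i^2\ \ge0 .
$$

If $\Delta(Z)=o(m)$, then both sums are $o(m)$. In particular $\operatorname{Var}N^{(i)}\approx0$. Also $\|U^{(i)}\|_F^2\le\operatorname{tr}V/0.9=O(m)$. Now take $U=U^{(1)}$ and apply (3). ∎

The formula for the linear part also shows that tied linear encoders without noise have deficit zero.

### C.2 Proof of Theorem 3.3

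Apply Corollary B.5 to the game from Theorem B.1. Let $X$ be the three-view source (6) with
$$
G=G_0,\qquad M_1=\delta G_1,\qquad M_2=\delta G_2,\qquad M_3=-\delta(G_1+G_2).
$$
Define $Y$ from the $G_j'$ in the same way, with the same $\delta$. Here $\delta>0$ is a rational number small enough that $\|M_i\|\le1/10$ for both sources.

Suppose the system has a solution $U$ with $m=n$. Corresponding covariance blocks of $X$ and $Y$ are the same linear combination of the $G_j$ and of the $G_j'$. Applying $U^\top$ to every view therefore converts $X^n$ exactly into $Y^n$. Thus $R_{\rm lin}\ge1$ if $\mathsf M$ halts.

Now take any sequence of encodings with $m/n\ge R$ and error tending to zero. Since $\Delta(Y)=0$, we have $\Delta(Z)=o(m)$, and also $\operatorname{tr}V=O(m)$. Lemma C.1 gives matrices $U$ with
$$
U^\top(\Sigma_X^{(ii)}\otimes\mathrm{Id}_n)U\approx\Sigma_Y^{(ii)}\otimes\mathrm{Id}_m,\qquad i=1,2,3 .
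$$
The average of these three relations is the equation for $G_0$. Subtracting it from the first two gives the equations for $G_1$ and $G_2$. So the system admits rate $R$, and Corollary B.5 yields
$$
R_{\rm deep}(X\to Y)\le\mathrm{val}^*.
$$
The right side is always at most $1$, and it is at most $\varepsilon$ if $\mathsf M$ does not halt. Together with (1), this proves both parts.

An approximation within a factor $c$ would separate the two cases when $\varepsilon<c^{-2}$. An approximation within additive error $e<1/2$ would separate them when $\varepsilon<1-2e$. Either would decide the halting problem. ∎

### C.3 Proof of Theorem 3.6

Take the system of Corollary B.5 for the game with $\varepsilon=1/2$, and let $K$ be the size of the matrices $G_j'$. Put $\hat G_j=G_j\oplus(-G_j')$. Let $X$ be the four-view source (6) with
$$
G=\mathrm{Id},\qquad M_i=\delta\hat G_{i-1}\quad(i=1,2,3),\qquad M_4=-\delta(\hat G_0+\hat G_1+\hat G_2),
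$$
where $\delta>0$ is a small rational number.

For representations of dimension $k$, completing the square gives
$$
\begin{aligned}
\mathcal L_{\rm EY}+\lambda^2k&=2\Delta+\|V-\lambda\mathrm{Id}\|_F^2,\\
\mathcal L_{\rm sep}+\lambda^2k&=2\Delta+4\sum_i\big\|V^{(i)}-\tfrac\lambda4\mathrm{Id}\big\|_F^2 .
\end{aligned}\tag{8}
$$
If every $V^{(i)}=\mathrm{Id}$, we also have
$$
\frac{\operatorname{tr}C}{12k}=\frac\lambda3-\frac{\Delta}{12k}. \tag{9}
$$
Since $\Delta\ge0$, it follows that $\mathrm{sc}_K\le1/30$ and $\mathrm{sep}_K\ge-1/100$. A tied encoder $U$ with $Kn$ columns and $4U^\top U=\lambda\mathrm{Id}$ exists for every $n$. By (8), it attains the minimum $\mathcal L_{\rm EY}=-\lambda^2Kn$.

**Halting case.** Let $T$ solve the system with $m=n$. Let the columns of $U$ be an orthonormal basis of the graph $\{(Ty,y):y\in\mathbb R^{Kn}\}$. Then $U^\top(\hat G_j\otimes\mathrm{Id})U=0$ for all $j$.

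By (6), the tied encoder $U$ gives $V^{(i)}=\mathrm{Id}$ and cross-covariances $(\lambda/3)\mathrm{Id}$. Its output therefore has the law of $Y_*^{Kn}$ and attains $\mathrm{sc}_K=1/30$. Rescaled by $\sqrt\lambda/2$, it attains $\mathrm{sep}_K=-1/100$.

**Non-halting case.** Suppose one of the three strict inequalities fails. Use (8) with a rescaling, or (9), or the identity $\Delta(Y_*)=0$, as appropriate. In each case we obtain a sequence of $k$-dimensional representations of $X^n$ with
$$
\liminf k/n\ge K,\qquad\Delta=o(k),\qquad V^{(i)}\approx\mathrm{Id}_k ,
$$
where $\approx$ is taken with $m=k$.

Lemma C.1 gives matrices $U$ with $U^\top U\approx\mathrm{Id}$ and $U^\top(\hat G_j\otimes\mathrm{Id})U\approx0$. Split $U$ into row blocks $U_1,U_2$ according to the direct sum, so that $U_2$ has $Kn$ rows. Then
$$
U_1^\top(G_j\otimes\mathrm{Id})U_1\approx U_2^\top(G_j'\otimes\mathrm{Id})U_2,\qquad j=0,1,2. \tag{10}
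$$

We now show that $U_2$ is nearly invertible. Put $\beta=1+\|G_0'\|$. Combining $G_0\succeq\mathrm{Id}$, the case $j=0$ of (10), and $U^\top U\approx\mathrm{Id}$ gives
$$
\beta\,U_2^\top U_2\succeq\mathrm{Id}_k-E\qquad\text{with }\|E\|_1=o(k).
$$
So at least $k-2\|E\|_1$ singular values of $U_2$ are at least $(2\beta)^{-1/2}$. This forces $k-o(k)\le Kn$, and hence $k=Kn+o(n)$.

Let $\Pi$ project onto the corresponding left singular vectors. It has rank $Kn-o(n)$, and $\Pi=U_2L$ with $\|L\|\le(2\beta)^{1/2}$. By (10), the matrix $T=U_1L$ satisfies
$$
T^\top(G_j\otimes\mathrm{Id}_n)T\approx\Pi(G_j'\otimes\mathrm{Id}_n)\Pi\approx G_j'\otimes\mathrm{Id}_n .
$$
The system thus admits rate $1$, which contradicts $\mathrm{val}^*\le1/2$.

**Uncomputability.** Both parts of the theorem remain true when the encoders are restricted to be linear. If one of the three quantities could be computed to any accuracy, its strict inequality could be detected in finite time. This would recognize the machines that do not halt, which is impossible. ∎
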